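# Approximating Bookmark Assignments: Ratio 1 − 1/e in Õ(|E||V|^{3/4}) Randomized Time, and an Almost-Linear Scheme for Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(V,E)$ be a rooted directed acyclic graph whose nodes carry access probabilities. The bookmark assignment problem asks for $k$ shortcuts from the root that reduce the expected access cost as much as possible. Asahiro, Miyano, Murata and Ono obtained the ratio $1-1/e$ in $O(k|V||E|)$ time and showed that this constant is optimal under a complexity assumption. We give a randomized algorithm that, with high probability, achieves a ratio strictly above $1-1/e$ in $\tilde O(|E||V|^{3/4})$ time, for every such graph and every $k$. If the underlying undirected graph has no $K_h$ minor, a second randomized algorithm achieves $1-\varepsilon$ in $2^{(h/\varepsilon)^{O(1)}}|V|^{1+o(1)}$ time. Conversely, on every subgraph-closed class in which graphs with a $K_t$ minor, together with the minor, can be constructed in time polynomial in $t$, any constant ratio above $1-1/e$ is $\mathcal{NP}$-hard, even for maximum degree three.

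## 1 Introduction

### 1.1 Motivation and Formulation

A visitor to a web site reaches a page by following links from the home page. A few direct links from the home page, called *bookmarks*, can shorten many of these trips at once. Since sites are large, we care about the time needed to choose the bookmarks as well as their quality.

Let $G=(V,E)$ be a directed acyclic graph (DAG) in which every node is reachable from the root $r$. Each node $v$ has an access probability $p_v$. Write $\operatorname{dist}$ for directed distance and put $d(v)=\operatorname{dist}(r,v)$. A set $B\subseteq V$ of bookmarks adds the edges $(r,u)$ for $u\in B$. This changes $d(v)$ to
$$d_B(v)=\min\Bigl\{d(v),\ 1+\min_{u\in B}\operatorname{dist}(u,v)\Bigr\}.$$
The *gain* of $B$ is $g(B)=\sum_v p_v\,(d(v)-d_B(v))$.

**$k$-Bookmark Assignment Problem ($k$-BAP):**
INSTANCE: A rooted DAG $G$, probabilities $p_v$, and an integer $1\le k\le |V|$.
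GOAL: Choose $k$ bookmarks with the largest gain.

We write $\mathsf{OPT}$ for the optimal gain, $n=|V|$ and $m=|E|$. The notation $\tilde O$ hides powers of $\log n$. Arithmetic operations, rounding and drawing a uniform random number take unit time. We assume that $\mathsf{OPT}>0$ and that $n$ exceeds a suitable constant. A solution with fewer than $k$ bookmarks is padded arbitrarily.

### 1.2 Previous and Our Results

Asahiro et al. [2] proved that the greedy algorithm has ratio $1-1/e$ and runs in $O(knm)$ time. They ruled out a larger constant unless $\mathcal{NP}\subseteq\mathcal{DTIME}(N^{O(\log\log N)})$. Applying their reduction to Feige's theorem [11] weakens the assumption to $\mathcal P\ne\mathcal{NP}$. Computing all distances in advance reduces the running time to $O(nm+kn^2)$.

Sampling is faster if a loss in the ratio is accepted. For closely related influence problems, Cohen et al. [9] and Seddighin [19] give near-linear algorithms, and [19] obtains the ratio $1-1/e-\varepsilon$. The usual sampling bound costs a factor $1/\varepsilon^2$. Removing the loss by taking $\varepsilon=\Theta(1/k)$ therefore brings back the time $nm$ at $k=\sqrt n$. We know of no earlier algorithm that attains $1-1/e$ in $O(n^{2-c})$ time on sparse DAGs for all $k$, with a constant $c>0$.

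We prove the following results.

**(Approximability on all DAGs)** With high probability, the ratio $1-1/e+\Omega(\max\{1/k,\,k/n\})$ is achieved in time
$$\tilde O\bigl(m\cdot\min\{k^2,\ \sqrt{nk},\ (n/k)^{3/2}\}\bigr)\ \le\ \tilde O(mn^{3/4}).$$

**(Approximability without a clique minor)** If the underlying graph has no $K_h$ minor, then with high probability the ratio $1-\varepsilon$ is achieved in $2^{(h/\varepsilon)^{O(1)}}n^{1+o(1)}$ time. This covers trees and planar DAGs of any depth.

**(Inapproximability)** Unless $\mathcal P=\mathcal{NP}$, the constant $1-1/e$ is optimal on every subgraph-closed class with constructible clique minors of polynomial size, even for maximum degree three. The subgraphs of two-layer grids form such a class.

The new part of the first result is its running time. In polynomial time, the term $1/k$ is due to Nemhauser et al. [17]. The term $k/n$ follows from Filmus et al. [13], who build on [12].

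### 1.3 Related Work

Backward sampling is due to Borgs et al. [5], and was used for distances in [9]. We combine it with systematic sampling [15]. Our preprocessing adapts the random-prefix technique of parallel submodular maximization [3, 10].

Chaplick et al. [7], following Mustafa and Ray [16], showed that local search gives an approximation scheme for maximum coverage when suitable exchange graphs have small separators. The exponent of their running time grows with $1/\varepsilon$. Section 3 uses the same exchange idea. Bhore et al. [4] beat $1-1/e$ by a constant on set systems of linear shallow cell complexity, and give a scheme exponential in $k$ for bounded VC dimension. Our Lemma 4 is a directed counterpart of the supports for balls of Browne and Chang [6]. The VC dimension of balls in minor-free digraphs was bounded by Le and Wulff-Nilsen [14].

### 1.4 Organization

Section 2 treats arbitrary DAGs and Section 3 treats minor-free ones. Section 4 proves the lower bound, and Section 5 lists open questions.

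## 2 Approximation Guarantee of a Sampling Algorithm

For $0\le j\le d(v)-2$, the *ball* $(v,j)$ is the set $\{u:\operatorname{dist}(u,v)\le j\}$, with weight $p_v$. A set *hits* a ball if it intersects it. Put $\rho_B(v)=\max\{d_B(v)-1,0\}$. Then $B$ misses $(v,j)$ exactly when $j<\rho_B(v)$, so $g(B)$ is the total weight of the balls hit by $B$. In particular $g$ is monotone and submodular. One breadth-first search evaluates it in $O(m)$ time. We write $g_A(B)=g(A\cup B)-g(A)$.

Given $A\subseteq V$ and $\tau,\sigma>0$, put $\lambda=\sigma/\tau$. An *$(A,\tau,\sigma)$-sample* is the following multiset of balls. For each $v$ with $p_v>0$, independently draw $\theta_v$ uniformly from $[0,1)$. For every point
$$y=\frac{\theta_v+i}{\lambda p_v}\qquad(i=0,1,2,\dots)$$
in $[0,\rho_A(v))$, include one copy of $(v,\lfloor y\rfloor)$. Let $f(B)$ be the number of sampled balls hit by $B$.

Set $c_0=10^{-6}$, $\gamma=\max\{1/k,k/n\}$, $\delta=c_0\gamma/1536$, and
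$$\sigma=\max\Bigl\{1024\ln n,\ \min\Bigl\{\frac{16\ln n}{\delta^2},\ \frac{4\sqrt{(n/k)\ln n}}{\delta}\Bigr\}\Bigr\}.$$
The subroutines Flatten and TieGreedy are described below.

```
Algorithm FastBookmark:
    compute a list of pairs (A, τ) by Flatten
    for each pair with |A| ≤ k/2 do
        draw an (A, τ, σ)-sample
        select a set B by k − |A| steps of TieGreedy on the sample
    endfor
    output the set A ∪ B of largest gain
```

A subroutine that exceeds its stated time bound is aborted.

**Theorem 1.** *On every DAG, the best of $O(\log n)$ runs of* FastBookmark *has gain at least $(1-1/e+c_0\gamma/12)\,\mathsf{OPT}$ with probability at least $1-1/n$. The running time is*
$$\tilde O\bigl(m\cdot\min\{k^2,\sqrt{nk},(n/k)^{3/2}\}\bigr)\le\tilde O(mn^{3/4}).$$

*Proof.* We use Lemmas 1–3, proved below. Fix an optimal set $O$ of size $k$. In one run, the following three events all occur with probability at least $2/3$.

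First, by Lemma 2 with $\varepsilon=1/2$, some listed pair satisfies
$$|A|\le k/2,\qquad k\tau\le64\,\mathsf{OPT},\qquad \mathsf{OPT}-g(A)\le e^{-|A|/k}\,\mathsf{OPT}.$$
Second, by Lemma 1 and the choice of $\sigma$, the sample for this pair satisfies
$$|f(X)/\lambda-g_A(X)|\le\delta k\tau\qquad\text{whenever }|X|\le k. \tag{1}$$
Third, by Lemma 3, $f(B)\ge(1-\beta)f(O)$, where $\beta=\exp(-(k-|A|)/k-c_0\gamma)$.

Hence $g_A(B)\ge(1-\beta)g_A(O)-2\delta k\tau$. Since $g_A(O)\ge\mathsf{OPT}-g(A)$, we get
$$\begin{aligned}
\mathsf{OPT}-g(A\cup B)&\le\beta\,(\mathsf{OPT}-g(A))+128\delta\,\mathsf{OPT}\\
&\le\Bigl(e^{-1-c_0\gamma}+\frac{c_0\gamma}{12}\Bigr)\mathsf{OPT}
\le\Bigl(\frac1e-\frac{c_0\gamma}{12}\Bigr)\mathsf{OPT}.
\end{aligned}$$
The last step uses $e^{-1-x}\le1/e-x/6$ for $0\le x\le1$. Repetition raises the success probability to $1-1/n$.

By the same lemmas the time is $\tilde O(m\sigma)$, and $\sigma=\tilde O(\min\{\gamma^{-2},\gamma^{-1}\sqrt{n/k}\})$. This minimum equals $\min\{k^2,\sqrt{nk}\}$ for $k\le\sqrt n$, and $(n/k)^{3/2}$ for $k\ge\sqrt n$. In both cases it equals the minimum in the statement and is at most $n^{3/4}$. □

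We begin with the sample. All balls with one center share a single random shift. Thus each center contributes an error below one, however many of its balls are sampled.

**Lemma 1 (sampling).** *Suppose that $g_A(\{u\})\le\tau$ for all $u$ and that $\sigma\ge1024\ln n$. With probability at least $1-4n^{-4}$ the sample is* accurate, *meaning that every $B\subseteq V$ satisfies*
$$|f(B)-\lambda g_A(B)|\le4\sqrt{\min\{n,\sigma|B|\}\cdot|B|\ln n}.$$
*For an accurate sample, the error on a single node is at most $\sigma/8$, every node lies in at most $2\sigma$ balls, and all balls can be listed in $O(m\sigma)$ time.*

*Proof.* The sampled balls with center $v$ that are hit by $B$ correspond to the points in $[\rho_{A\cup B}(v),\rho_A(v))$. Their number has mean $\lambda p_v(\rho_A(v)-\rho_{A\cup B}(v))$, and it is always the floor or the ceiling of this mean. So $f(B)$ has mean $\lambda g_A(B)\le\sigma|B|$. It is a nonnegative constant plus a sum of at most $n$ independent $0/1$ variables.

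For $B\neq\emptyset$, Hoeffding's inequality bounds the probability of a deviation above $4\sqrt{n|B|\ln n}$ by $2n^{-32|B|}$. Chernoff's inequality bounds the probability of a deviation above $4|B|\sqrt{\sigma\ln n}$, which is at most $\sigma|B|/8$, by $2n^{-16|B|/3}$. The total failure probability is therefore at most $\sum_{j\ge1}2n^{j}n^{-5j}\le4n^{-4}$.

The claims on single nodes follow by taking $|B|=1$. Each ball is listed by a backward breadth-first search, and each edge is scanned by at most $2\sigma$ searches. □

The next procedure finds small sets $A$ after which no single bookmark is very valuable. Let $M=\max_vp_v\rho_\emptyset(v)$, so that $M\le\mathsf{OPT}\le g(V)\le nM$.

```
Algorithm Flatten:
    A = ∅;  τ = 16n²M;  σ₀ = 1024 ln n
    while τ ≥ M/n do                                (a stage)
        append (A, τ) to the list;  C = V
        repeat                                      (a round)
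            draw a fresh (A, τ, σ₀)-sample
            delete from C every u with f({u}) < 3σ₀/8
            if C ≠ ∅ then
                draw u₁, u₂, ... independently and uniformly from C,
                    and write U_t = {u₁, ..., u_t}
                find the first t among 2, 4, 8, ... with g_A(U_t) < tτ/16
                A = A ∪ U_t
        until C = ∅
        τ = τ/2
    endwhile
```

**Lemma 2 (flattening).** *With probability at least $9/10$,* Flatten *runs in $O(m\log^3n)$ time and lists $O(\log n)$ pairs with the following properties. Every pair satisfies $g_A(\{u\})\le\tau$ for all $u$. For every $\varepsilon\in[1/n,1/2]$, some pair also satisfies*
$$|A|\le\varepsilon k,\qquad k\tau\le32\,\mathsf{OPT}/\varepsilon,\qquad g(A)\ge|A|\,\mathsf{OPT}/k.$$

*Proof.* Consider the execution up to the first inaccurate sample. A deleted node has $g_A(\{u\})<\tau/2$, and a surviving node has $g_A(\{u\})\ge\tau/4$. Marginal gains only decrease, so the condition $g_A(\{u\})\le\tau$ is preserved when $\tau$ is halved.

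The search for $t$ ends with $t\le32n$, because $g_A(U_t)\le n\tau$. Moreover $g_A(U_t)\ge g_A(U_{t/2})\ge t\tau/32$. For $t=2$ this holds because $u_1$ survived, and otherwise it follows from the minimality of $t$. All stages before the one with threshold $\tau$ had thresholds at least $2\tau$. Hence every listed pair satisfies $g(A)\ge|A|\tau/16$.

Some listed $\tau$ lies between $16\,\mathsf{OPT}/(\varepsilon k)$ and twice that value. For this pair, $g(A)\ge|A|\,\mathsf{OPT}/(\varepsilon k)$. By submodularity, some $\min\{k,|A|\}$ nodes of $A$ have gain at least $\min\{k,|A|\}\,\mathsf{OPT}/(\varepsilon k)$. This forces $|A|\le\varepsilon k$.

It remains to count the rounds. In a round with $C\ne\emptyset$, let $T$ be the least $i$ such that more than a quarter of the nodes $u\in C$ have $g_{A\cup U_i}(\{u\})<\tau/4$. Call the round *good* if $t\ge T$. After a good round, the next round deletes more than a quarter of $C$. So each stage has $O(\log n)$ good rounds.

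For $i<T$, the draw $u_{i+1}$ gains at least $\tau/4$ with conditional probability at least $3/4$. If $t<T$, fewer than $t/4$ of the first $t$ draws did so. By comparison with independent trials and Hoeffding's inequality, the round fails to be good with probability at most
$$\sum_{t=2,4,8,\dots}e^{-t/2}<0.6.$$
The expected total number of rounds is thus $O(\log^2n)$. By Markov's inequality, a cutoff of that order is exceeded with probability at most $1/20$. By Lemma 1, an inaccurate sample occurs before the cutoff with probability at most $1/20$. Each round takes $O(m\log n)$ time. □

Finally we need an advantage over $1-1/e$ that pays for the sampling error. For large $k$, we obtain it by occasionally breaking near-ties at random. Below, $\Delta(u)=f(B\cup\{u\})-f(B)$ for the current set $B$.

```
Algorithm TieGreedy (b steps):
    B = ∅;  η = k/(2560n)
    for i = 1 to b do
        let u maximize Δ(u), and put a = Δ(u)
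        if k² > 160000n and i ≤ b/2 then, with probability 1/320:
            draw w uniformly from V
            if Δ(w) ≥ (1 − η)a then u = w
        B = B ∪ {u}
    endfor
    output B
```

**Lemma 3 (advantage).** *Let $|O|=k$ and $k/2\le b\le k$. With probability at least $9/10$,* TieGreedy *returns a set $B$ with*
$$f(O)-f(B)\le e^{-b/k-c_0\gamma}f(O).$$
*On an accurate sample it takes $\tilde O(n\sigma)$ time.*

*Proof.* Keep the values $\Delta(u)$ in a heap. When a ball is first hit, decrease the values of its nodes. This gives the time bound.

Let $D=f(O)-f(B)$. If $D$ ever becomes nonpositive, the desired inequality holds. By submodularity,
$$D\le\sum_{o\in O\setminus B}\Delta(o)\le|O\setminus B|\cdot a. \tag{2}$$
If $k^2\le160000n$, the algorithm is the ordinary greedy one, and $1/(4k)\ge c_0\gamma$. The claim follows from $(1-1/k)^b\le e^{-b/k-1/(4k)}$.

Otherwise $\gamma=k/n$. Put $b_1=\lfloor b/2\rfloor\ge k/5$. Call one of the first $b_1$ steps *tight* if at least $k/2$ nodes $o\in O\setminus B$ have $\Delta(o)\ge(1-\eta)a$, and *loose* otherwise. In a loose step, (2) gives $D\le(1-\eta/2)ka$. Thus each of the first $b_1$ steps gains at least $xD/k$, where
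$$x=1+\frac\eta2\,[\text{the step is loose}]-2\eta\,[\text{a node }w\text{ is drawn}].$$
Let $H=|O\cap B|$ after these steps. By (2), each later step gains at least $xD/k$ with $x=1+H/k$. There are at least $k/4$ later steps.

By Markov's inequality, with probability at least $19/20$ there are at most $b_1/16$ draws. They then subtract at most $\eta b_1/8$ from the sum of the values $x$.

A tight step adds a new node of $O$ with conditional probability at least $k/(640n)=4\eta$. The expected number of successes in $\lceil b_1/2\rceil$ independent trials with this probability is at least $2\eta b_1\ge25$. By coupling and Chernoff's inequality, the probability that at least $b_1/2$ steps are tight and $H<\eta b_1$ is at most $e^{-25/8}<1/20$.

Outside these two failure events, either at least $b_1/2$ steps are loose or $H\ge\eta b_1$. Either case adds at least $\eta b_1/4$ to the sum. Hence $\sum x\ge b+\eta b_1/8$. Each step multiplies $D$ by at most $e^{-x/k}$, and $\eta b_1/(8k)\ge\eta/40\ge c_0\gamma$. □

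## 3 Approximation Scheme for Minor-Free Graphs

In this section $h\ge3$ is given, and the underlying undirected graph of $G$ has no $K_h$ minor. We use three published facts.

- An $N$-node graph without a $K_h$ minor has at most $\kappa N$ edges, where $\kappa=O(h\sqrt{\log h})$ [20].
- Deleting some set of at most $h^{3/2}\sqrt N$ nodes from such a graph leaves components of size at most $2N/3$ [1].
- A family of subsets of an $N$-element set that shatters no $h$ elements has at most $(N+1)^{h-1}$ members [18].

Let $\varepsilon\in[1/n,1/2]$, and now set $\delta=\varepsilon^2$, $\sigma=1024\delta^{-2}\ln n$ and $s=\lceil2\sigma\rceil$.

```
Algorithm MinorFreeBookmark:
    compute a list of pairs (A, τ) by Flatten
    for each pair with |A| ≤ εk do
        draw an (A, τ, σ)-sample;  b = k − |A|
        compute a candidate set C by Lemma 6
        select B ⊆ C with |B| ≤ b by Lemma 7
    endfor
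    output the set A ∪ B of largest gain
```

**Theorem 2.** *For every $\varepsilon\in(0,1)$, $k$-BAP on DAGs whose underlying graph has no $K_h$ minor can be approximated within $1-\varepsilon$, with probability at least $1-1/n$, in time*
$$n(\log n)^{(h/\varepsilon)^{O(1)}}\le2^{(h/\varepsilon)^{O(1)}}n^{1+o(1)}.$$

*Proof.* It suffices to obtain the ratio $1-O(\varepsilon)$ for $\varepsilon\le1/2$. If $\varepsilon<1/n$, exhaustive search is fast enough. Otherwise run the algorithm and consider the pair given by Lemma 2. An accurate sample satisfies (1), and each node lies in at most $s$ of its balls. Lemmas 6 and 7 give
$$f(B)\ge\max_{|X|\le b}f(X)-23\delta bs.$$
Since $s/\lambda\le3\tau$ and $\delta k\tau\le32\varepsilon\,\mathsf{OPT}$, it follows that
$$g_A(B)\ge\max_{|X|\le b}g_A(X)-O(\varepsilon)\,\mathsf{OPT}.$$
By submodularity, some $b$ nodes of an optimal set have $g_A$-value at least $(b/k)(\mathsf{OPT}-g(A))$. As $b/k\ge1-\varepsilon$, we obtain $g(A\cup B)\ge(1-O(\varepsilon))\,\mathsf{OPT}$. We repeat the algorithm $O(\log n)$ times.

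The first time bound follows from the lemmas and $m\le\kappa n$. The second follows from $(\log n)^c\le2^{c^2+(\log\log n)^2}$. □

We now prove the lemmas. Copies of a ball count as distinct balls, and every node lies in at most $s$ sampled balls.

**Lemma 4 (supports).**
(i) *Every $Z\subseteq V$ is the node set of a $K_h$-minor-free graph in which each nonempty intersection of $Z$ with a ball induces a connected subgraph.*
(ii) *Every family of balls is the node set of a $K_h$-minor-free graph in which the balls containing any given node, if there are any, induce a connected subgraph.*

*Proof.* Consider a linearly ordered set of *sites*, where site $x$ has a position $v_x\in V$ and an offset $c_x$. At each node $w$, rank the sites that reach $w$ by $c_x+\operatorname{dist}(v_x,w)$, breaking ties by the linear order. The first site *owns* $w$. The triangle inequality gives the following property.

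(∗) If $w'$ lies on a shortest path from $v_y$ to $w$ and $x$ precedes $y$ at $w'$, then $x$ precedes $y$ at $w$.

So a site that owns $w$ owns every shortest path from its position to $w$. Contract the nodes owned by each site and delete the unowned nodes. This gives a minor of the underlying graph. Attach each site $y$ that owns nothing as a leaf to the owner of $v_y$. The resulting graph $Q$ has no $K_h$ minor.

Suppose that $y$ is ranked at $w$ but is not first. On a shortest path from $v_y$ to $w$, take the first node not owned by $y$, and let $x$ be its owner. Then $xy$ is an edge of $Q$, and $x$ precedes $y$ at $w$ by (∗). Hence every initial segment of the ranking at $w$ is connected in $Q$.

For (i), use the nodes of $Z$ as sites, with offset zero. Those in a ball $(v,j)$ form an initial segment at $v$. For (ii), reverse the edges and give the ball $(v,j)$ position $v$ and offset $-j$. The balls containing $w$ form an initial segment at $w$. □

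The *trace* of a node on a family $\mathcal M$ of sampled balls is the set of balls of $\mathcal M$ that contain it.

**Lemma 5 (traces).** *There are at most $\Gamma|\mathcal M|$ distinct nonempty traces on $\mathcal M$, where $\Gamma=(6\kappa s+2)^{h-1}$.*

*Proof.* We use the argument of Clarkson and Shor [8]. For each intersecting pair of balls, fix a common node. Keep each ball independently with probability $1/s$. With probability at least $s^{-2}(1-1/s)^{s-2}\ge1/(es^2)$, the pair is kept and no other ball containing the fixed node is kept. The pair is then an edge of the graph that Lemma 4(ii) gives for the kept balls. That graph has at most $\kappa|\mathcal M|/s$ edges in expectation. So there are at most $e\kappa s|\mathcal M|$ intersecting pairs.

The same bound holds for every subfamily. We can therefore order $\mathcal M$ so that each ball meets at most $6\kappa s$ later balls. All traces with a given first ball lie within one set of at most $6\kappa s+1$ balls. No $h$ balls are shattered by the traces, since otherwise the graph of Lemma 4(ii) on these balls would be $K_h$. Thus at most $\Gamma$ traces have a given first ball. □

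**Lemma 6 (candidates).** *In $\tilde O(ns/\delta)$ time one can find a set $C$ of at most $b\Lambda$ nodes, where $\Lambda=(\Gamma s+2)^{\lceil1/\delta\rceil}$, such that*
$$\max_{X\subseteq C,\ |X|\le b}f(X)\ge\max_{|X|\le b}f(X)-\delta bs.$$

*Proof.* To *pick from* a set of nodes means to choose a member lying in the most unmarked balls, add it to $C$, and mark those balls. Start with nothing marked, and perform $\lceil1/\delta\rceil$ rounds. Let $\mathcal M_i$ be the family marked before round $i$. In that round, group the nodes by their traces on $\mathcal M_i$. Pick once from each group with a nonempty trace, and then pick $b$ times from $V$.

With sorting and a heap, a round takes $\tilde O(ns)$ time. If $z$ picks precede a round, the round makes at most $\Gamma sz+b$ picks by Lemma 5. Induction gives $|C|\le b\Lambda$.

Let $O$ maximize $f$ among sets of at most $b$ nodes. For some $i$, it hits at most $\delta bs$ balls of $\mathcal M_{i+1}\setminus\mathcal M_i$. For each nonempty trace on $\mathcal M_i$ that occurs in $O$, replace one node of $O$ having this trace by the pick from its group in round $i$. Replace the other nodes of $O$ by different ones among the last $b$ picks of that round.

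The new set hits every ball of $\mathcal M_i$ that $O$ hits. The pick replacing $o$ marked at least as many balls as there are balls outside $\mathcal M_{i+1}$ containing $o$, because $o$ was eligible for that pick. Different picks marked disjoint families outside $\mathcal M_i$. Hence the loss is at most $\delta bs$. □

The last step is a local search. We replace the cardinality constraint by a penalty, which allows us to use only connected moves.

**Lemma 7 (local search).** *Given $C$, in time $\tilde O(n)\cdot(s\Lambda/\delta)^{(h/\delta)^{O(1)}}$ one can find $B\subseteq C$ with $|B|\le b$ and*
$$f(B)\ge\max_{X\subseteq C,\ |X|\le b}f(X)-22\delta bs.$$

*Proof.* Put $\ell=\lceil36h^3/\delta^4\rceil$. If $b<\ell/\delta^3$, enumerate all subsets of $C$ of size at most $b$. So assume $b\ge\ell/\delta^3$.

Discard the balls containing more than $\Lambda/\delta$ nodes of $C$. There are at most $\delta bs$ of them. Let $f'$ count the remaining balls that are hit. Let $J$ be the graph on $C$ that joins two nodes if they lie in a common remaining ball. Its degrees are at most $R=s\Lambda/\delta$. Define
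$$\varphi(x)=\frac{s\,(\max\{x-b,0\})^2}{\delta^2b},\qquad\Psi(B)=f'(B)-\varphi(|B|).$$
A *move* is a set $X$ of at most $\ell$ nodes that is connected in $J$. Start with $B=\emptyset$. As long as some move satisfies $\Psi(B\triangle X)\ge\Psi(B)+\delta s$, replace $B$ by $B\triangle X$.

*Running time.* We always have $\varphi(|B|)\le f'(B)\le s|B|$. This implies $|B|\le(1+2\delta)b\le2b$. So $\Psi\le2bs$, and at most $2b/\delta$ moves are made.

Each node belongs to at most $(R+1)^{2\ell}$ moves, because a move is covered by a walk of length at most $2\ell$ from that node. Store the moves in $2\ell+1$ heaps according to their effect on $|B|$, keyed by their effect on $f'$. The best move is at the top of one of these heaps. After applying $X$, only moves that meet $X$ or its neighbors in $J$ need updating. This gives the time bound.

*Quality.* Let $B$ be the final set, and let $O$ maximize $f'$ among subsets of $C$ of size at most $b$. Put $Z=B\triangle O$, so $|Z|\le3b$. Take the graph of Lemma 4(i) on $Z$ and keep only its edges that are in $J$. In the resulting graph $Q$, each remaining ball still meets $Z$ in a connected or empty set.

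Apply the separator theorem to $Q$ recursively until all components have at most $\ell$ nodes. When a component of size $x$ is split, charge $h^{3/2}/\sqrt x$ to each of its nodes. A node is charged at most
$$\frac{h^{3/2}}{\sqrt\ell\,(1-\sqrt{2/3})}\le\delta^2$$
in total. So the deleted set $Y$ has size at most $3\delta^2b$. The final components $X_1,\dots,X_q$ are moves, and $q\le3b$. We claim that
$$\sum_i\bigl(f'(B\triangle X_i)-f'(B)\bigr)\ge f'(O)-f'(B)-s|Y|. \tag{3}$$

A ball that avoids $Y$ meets $Z$ within a single $X_i$, if at all. It therefore contributes equally to the left side and to $f'(O)-f'(B)$. At most $s|Y|$ balls meet $Y$. If such a ball is hit by $B$, it contributes at least $-1$ to the left side and at most $0$ to $f'(O)-f'(B)$. Otherwise it contributes at least $0$ and at most $1$, respectively. This proves (3).

Let $j_i=|B\triangle X_i|-|B|$. Then $\sum_i j_i\le|O|-|B|+|Y|$ and $\sum_i j_i^2\le3\ell b$. Also $0\le\varphi'(|B|)\le4s/\delta$, and $\varphi'(|B|)=0$ unless $|B|>b\ge|O|$. Since $\varphi(x+j)\le\varphi(x)+\varphi'(x)j+sj^2/(\delta^2b)$, we get
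$$\sum_i\bigl(\varphi(|B|+j_i)-\varphi(|B|)\bigr)\le\frac{4s|Y|}{\delta}+\frac{3\ell s}{\delta^2}\le15\delta bs. \tag{4}$$

No $X_i$ increases $\Psi$ by $\delta s$. Together with (3), (4) and $\delta\le1/4$, this gives
$$f'(O)-f'(B)\le3\delta bs+15\delta bs+3\delta^2bs\le19\delta bs.$$
Removing surplus nodes from $B$ loses at most $2\delta bs$. The discarded balls account for at most $\delta bs$ more. □

## 4 Lower Bounds

We show that the bound $1-1/e$ returns as soon as a class of graphs contains large clique minors. Let $\mathcal G$ be a class of undirected graphs closed under subgraphs. We say that $\mathcal G$ has *polynomial clique minors* if, for every $t$, it contains a graph of size polynomial in $t$ with a $K_t$ minor. The minors are *constructible* if such a graph and its $t$ branch sets can be computed in time polynomial in $t$.

We reduce from the following problem.

**Maximum Coverage:**
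INSTANCE: Subsets $S_1,\dots,S_\mu$ of $\{1,\dots,\nu\}$ and an integer $k\le\mu$.
GOAL: Choose $k$ of the sets with the largest union.

**Theorem 3 ([11]).** *For every fixed $\varepsilon>0$, it is $\mathcal{NP}$-hard to distinguish instances in which some $k$ sets cover all elements from instances in which any $k$ sets cover at most $(1-1/e+\varepsilon)\nu$ elements.*

As in [2], each set is placed at the end of a long path. The difficulty is that the class, rather than the reduction, decides which path lengths are available.

**Lemma 8.** *Fix $\varepsilon\in(0,1)$. Suppose we are given an instance of Maximum Coverage and a graph of $\mathcal G$ with the branch sets of a $K_t$ minor, where $t$ is a suitable polynomial in the instance size. Then one can construct in polynomial time a number $W>0$ and an instance of $k$-BAP, with underlying graph in $\mathcal G$ and maximum degree three, such that*

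**(i)** *if some $k$ sets cover all elements, then $\mathsf{OPT}\ge(1-\varepsilon)W$, and*

**(ii)** *if any $k$ sets cover at most $(1-1/e+\varepsilon)\nu$ elements, then $\mathsf{OPT}\le(1-1/e+2\varepsilon)W$.*

*Proof.* We may assume that $\mu\ge2$, that no set is empty, and that every element lies in some set.

*The pattern.* Define a DAG $F$ with nodes $r_1,\dots,r_\mu$, and nodes $a_{ij},b_{ij}$ for all $j\in S_i$. Its *short* edges are:

- the edges of the path $r_1\to\dots\to r_\mu$, called the *spine*;
- for each $i$, the edges of a path through all $a_{ij}$, whose first node we call $\alpha_i$;
- for each $j$, the edges of a path through all $b_{ij}$, whose last node we call $\beta_j$;
- the edges $(a_{ij},b_{ij})$.

Its *long* edges are the edges $(r_i,\alpha_i)$, and its root is $r_1$. Every node has degree at most three, with at least one short edge and at most one long edge. Let $q$ be the number of nodes of $F$. Put $L=\lceil2q/\varepsilon\rceil$ and $t=q(1+\mu L)$.

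*The embedding.* Fix a spanning tree of each branch set and one edge between each two branch sets. The ends of these edges are called *ports*. The *width* of a triple $(X,Y,Z)$ of distinct branch sets is the number of nodes on the tree path in $Y$ between its ports toward $X$ and $Z$. Divide the branch sets into $1+\mu L$ groups of size $q$. The width of a group is the largest width of a triple in it.

Choose a group of minimum width $w$, and assign its branch sets to the nodes of $F$. A short edge uses the fixed edge between its two branch sets. Give each long edge $L$ of the other groups. Route it through a widest triple of each of these groups in succession, following tree paths inside the branch sets.

Each node of $F$ now uses at most three ports, counted with multiplicity. If it uses three, place it at their median in the tree. Otherwise place it at the port of a short edge. The tree paths from this position to the ports share only the position itself. Each such path to the port of a short edge has at most $w$ nodes, since it is trivial or lies between two ports of short edges.

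We have obtained a subgraph that is a subdivision of $F$. Short edges have become paths of length at most $2w$, and long edges have become paths of length at least $Lw$. Orient it as $F$ is oriented, and call the result $G$.

*The gap.* Put $D=2wq$. A directed path within the subdivided short edges has length less than $D$. Every path from the root to $\beta_j$ traverses a long edge, so $D\le\varepsilon\,d(\beta_j)$. Give $\beta_j$ the probability $z/d(\beta_j)$, where $z$ is chosen so that these probabilities sum to one. All other nodes have probability zero. Put $W=z\nu$.

(i) Bookmark the nodes $\alpha_i$ of the covering sets. Then $d_B(\beta_j)\le D$ for every $j$, so each $\beta_j$ contributes at least $(1-\varepsilon)z$.

(ii) A bookmark $u$ on the subdivided spine reduces any distance by at most $d(u)<D$. For any other bookmark, the indices $j$ of the nodes $\beta_j$ that it reaches lie in a single set $S_i$. So at most $(1-1/e+\varepsilon)\nu$ nodes $\beta_j$ are reached by bookmarks off the spine. Each of them contributes at most $z$, and every other $\beta_j$ contributes at most $\varepsilon z$. □

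**Theorem 4.** *Let $\mathcal G$ be closed under subgraphs and have polynomial clique minors, and let $\varepsilon>0$. Suppose that $k$-BAP has a polynomial time algorithm with ratio $1-1/e+\varepsilon$ on DAGs of maximum degree three with underlying graph in $\mathcal G$. Then $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$. If the minors are constructible, then $\mathcal P=\mathcal{NP}$.*

*Proof.* Apply Lemma 8 with a sufficiently small constant. The algorithm then distinguishes the two cases of Theorem 3. The host graph and its branch sets are computed in the constructible case, and are supplied as advice otherwise. □

For a randomized algorithm, the conclusion in the constructible case is $\mathcal{NP}\subseteq\mathcal{BPP}$.

As an example, the $t\times t\times2$ grid has a $K_t$ minor, whose $i$-th branch set is row $i$ of one layer together with column $i$ of the other. So $1-1/e$ is optimal on subgraphs of two-layer grids unless $\mathcal P=\mathcal{NP}$, whereas Theorem 2 applies to a single layer.

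The requirement of polynomial size also has a counterpart in Theorem 2. If $n$-node inputs exclude $K_h$ for a given $h=n^{o(1)}$, then for fixed $\varepsilon$ the ratio $1-\varepsilon$ is achieved in randomized time $2^{n^{o(1)}}$.

## 5 Conclusion

With randomization, the ratio $1-1/e$ for bookmark assignment is attainable on every DAG in $\tilde O(mn^{3/4})$ time. Excluding a fixed minor permits the ratio $1-\varepsilon$ in almost linear time. On subgraph-closed classes with constructible polynomial clique minors, $1-1/e$ remains optimal unless $\mathcal P=\mathcal{NP}$.

We do not know whether the exponent $3/4$ can be reduced to zero without a loss in the ratio. It is also open whether the running times of Theorems 1 and 2 can be achieved deterministically.
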